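# The Exact Radius Threshold for Robust Constrained Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data should stay rewarding and safe when the dynamics shift, and linear features should make the amount of data independent of the number of states. We determine when both are possible in finite-horizon *robust constrained linear Markov decision processes (Lin-RCMDPs)* with $m\ge1$ constraints and $d$-rectangular total variation uncertainty. The learner must be robust at radius $\rho\in(0,1)$, and it competes with the best feasible policy at a radius $\rho'\ge\rho$. Under full feature coverage, a sample size independent of the number of states exists for every dimension, horizon and accuracy **if and only if** $\rho'\ge\Psi_m(\rho)$. The function $\Psi_m$ is explicit and piecewise linear. It equals $(m+1)\rho$ for small $\rho$, and $\Psi_1(\rho)=\min\{2\rho,(1+\rho)/2\}$. At the threshold, our algorithm `BAL-VI` learns a policy with memory from polynomially many trajectories, under either full or single-policy coverage. Below it, there are two-step instances of fixed dimension on which every learner needs a sample size linear in the number of states at a fixed accuracy. For $d$-rectangular Kullback–Leibler and $\chi^2$ uncertainty, no finite $\rho'$ suffices.

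## 1 Introduction

Linear Markov decision processes (MDPs) can be learned from a number of samples that depends on the feature dimension and not on the number of states. This remains true with safety constraints [1, 2]. It also remains true for offline learning that must be robust to a shift in the dynamics [3].

Wang and Wang [4] introduced Lin-RCMDPs to ask whether the two requirements can be met together. Their analysis leaves the main case open. Its benchmark policy is defined to maximize the unconstrained robust reward while satisfying the constraint at every state, so the constraint costs the benchmark nothing. Its sample bounds also require a burn-in of at least the reciprocal of the smallest positive visitation probability, which grows with the number of visited states.

When a constraint binds, the worst kernels for reward and for safety differ. The best compromise at a state can then depend on which latent factor produced that state, and the features need not reveal this. A learner that lacks this information can still aim to be safe at the required radius while matching the best policy designed for a larger radius. This leads to our question:

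> *How much larger must the benchmark's radius be for safe and robust learning to need no dependence on the number of states?*

| Setting | Sample size free of the number of states? | Reference |
|---|---|---|
| Constraints, no uncertainty | Yes (online or generative model) | [1, 2] |
| Total variation, no constraints | Yes, with $\rho'=\rho$ | [3] |
| Total variation, $m\ge1$ constraints | Exactly when $\rho'\ge\Psi_m(\rho)$ | **Theorem 1** |
| KL or $\chi^2$, $m\ge1$ constraints | For no finite $\rho'$ | **Proposition 1** |

Table 1: Learnability with linear features. The last three rows concern $d$-rectangular sets and offline data with full feature coverage.

### 1.1 Contribution

We answer the question for every $m\ge1$ and every total variation (TV) radius $\rho\in(0,1)$. Define

$$
\bar\ell=1+m\min\Big\{1,\frac{2\rho}{1-\rho}\Big\},\qquad n=\lceil\bar\ell\rceil-1,\qquad 
\Psi_m(\rho)=1-(1-\rho)\,\frac{2n+1-\bar\ell}{n(n+1)}. \tag{1}
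$$

The function $\Psi_m$ has $m+1$ linear pieces. It equals $(m+1)\rho$ for $\rho\le1/(2m+1)$, and $(m+\rho)/(m+1)$ for $\rho\ge1/3$.

- **An algorithm at the threshold.** If $\rho'\ge\Psi_m(\rho)$, then `BAL-VI` reaches sub-optimality and violation at most $\epsilon$ from $\widetilde{\mathcal O}((d+m)H^5/(\kappa\epsilon^2))$ trajectories. Here $d$ is the feature dimension, $H$ the horizon and $\kappa$ the full-coverage parameter. A polynomial bound also holds when only the benchmark policy is covered. Neither bound needs Slater's condition or a burn-in that depends on the state space.
- **A matching impossibility result.** If $\rho'<\Psi_m(\rho)$, every learner needs $\Omega(|\mathcal S|)$ trajectories in the worst case, even with $H=2$, known payoffs and full coverage. The dimension and accuracy in this bound depend only on $(m,\rho,\rho')$.
- **The roles of TV and of memory.** No finite radius suffices for Kullback–Leibler (KL) or $\chi^2$ balls. For TV balls and one constraint, a learner that outputs mixtures of Markov policies needs $\rho'\ge\sqrt{\rho/2}$. No constant inflation factor works for it as $\rho\to0$.

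### 1.2 Related works

**Robust RL with linear MDPs.** The $d$-rectangular model comes from [5, 6], and offline guarantees for TV balls appear in [3, 7, 8]. We borrow the truncated regression and coordinatewise penalty of [3, 8], which build on the pessimism principle of [9]. These works have a single objective.

**Robust RL with constraints.** The closest work is [4], whose model and coverage conditions we follow. We use none of its theorems. In the tabular case, Ganguly and Ghosh [10] show that Markov policies can be suboptimal, and they give sample bounds proportional to $|\mathcal S||\mathcal A|$ against policies that are feasible on every trajectory. Kitamura et al. [11] prove that feasibility is NP-hard under rectangular uncertainty. Our lower bounds are statistical and allow unlimited computation.

**Techniques.** Dynamic programming on sets of promised values goes back to [12], and Gan and Mandal [13] apply it to planning in constrained MDPs. Comparison with a benchmark at a larger radius is used in tolerant adversarial classification [14]. Our new ingredients are a rule for selecting promises that does not depend on the transition law (Lemmas 1 and 2), and a multiscale construction showing that its radius is optimal. The rule interpolates between utilitarian choice and the midpoint domination condition of bargaining theory [15].

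**Notation.** We write $[k]=\{1,\dots,k\}$, $J=\{0,\dots,m\}$ and $x_+=\max\{x,0\}$. The probability simplex is $\Delta(\cdot)$, the basis vectors are $e_i$, and $\|x\|_M^2=x^\top Mx$. Vector inequalities are coordinatewise. For $X\subset\mathbb R^J$, $\operatorname{dconv}X$ is the set of vectors lying below some convex combination of points of $X$.

## 2 Problem Setup

**Linear constrained MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. The initial distribution $\zeta$ is known. At step $h\in[H]$, the agent receives a payoff vector $g_h(s,a)\in[0,1]^J$. Coordinate $0$ is the reward, and the others are utilities.

**Assumption 1 (Linear model).** *There are a known map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$, unknown factors $\mu_{h,i}\in\Delta(\mathcal S)$, and unknown vectors with $\|\theta_{j,h}\|_2\le\sqrt d$, such that*

$$
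g_{j,h}(s,a)=\langle\phi(s,a),\theta_{j,h}\rangle,\qquad P^0_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i}.
$$

**Assumption 2 ($d$-rectangularity).** *The uncertainty set of radius $\rho$ is*

$$
\mathcal P_h^\rho(s,a)=\Big\{\sum_i\phi_i(s,a)\nu_i:\ \nu_i\in\Delta(\mathcal S),\ \tfrac12\|\nu_i-\mu_{h,i}\|_1\le\rho\Big\}.
$$

**Robust values.** Policies may randomize and use the history. A strategy $P\in\mathcal P^\rho$ of nature picks a next-state law from $\mathcal P^\rho_h(s_h,a_h)$ after each history and action. Put

$$
V_j^{\pi,\rho}=\min_{P\in\mathcal P^\rho}\mathbb E_{\pi,P}\sum_{h=1}^Hg_{j,h}(s_h,a_h).
$$

For a Markov policy, a Markov kernel attains the minimum [16], so this is the value used in [4]. A *fail state* is a state that has zero payoffs and is absorbing under $P^0$. We do not assume that one exists.

**Offline data.** The dataset contains $K\ge H$ independent trajectories, with their payoffs, generated by a behavior policy $\pi^{\rm b}$ under $P^0$. Let $\Sigma_h=\mathbb E_{\pi^{\rm b},P^0}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. The data have *full coverage* $\kappa>0$ if $\Sigma_h\succeq\kappa I$ for all $h$.

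**Learning goal.** Fix $\rho\in(0,1)$ and $\rho'\in[\rho,1]$. Let $\pi^\star$ solve the following problem, which we assume is feasible:

$$
\max_\pi V_0^{\pi,\rho'}\quad\text{subject to}\quad V_j^{\pi,\rho'}\ge b_j\quad(j\in[m]).
$$

The learner must return a policy $\widehat\pi$ with

$$
V_0^{\pi^\star,\rho'}-V_0^{\widehat\pi,\rho}\le\epsilon,\qquad b_j-V_j^{\widehat\pi,\rho}\le\epsilon\quad(j\in[m]). \tag{2}
$$

The goal in [4] corresponds to $m=1$ and $\rho'=\rho$.

We call $(\rho,\rho')$ **learnable** if there are an algorithm and a finite function $K_0(d,H,\kappa,\epsilon,\delta)$ with the following property. On every instance with full coverage $\kappa$, the algorithm achieves (2) with probability at least $1-\delta$ whenever $K\ge K_0$. The function $K_0$ may depend on $(m,\rho,\rho')$, but not on $|\mathcal S|$.

## 3 BAL-VI: Balanced Value-Set Iteration

### 3.1 Trimmed means and balanced points

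For $v:\mathcal S\to\mathbb R_+$, define the trimmed mean

$$
\mathsf T_\mu^\rho(v)=\min\big\{\mathbb E_\mu[\chi v]:\ \chi:\mathcal S\to[0,1],\ \mathbb E_\mu\chi\ge1-\rho\big\}.
$$

This is the value left after nature deletes the best mass $\rho$. Nature moves that mass to a worst state. Hence, for any real function $v$ and any constant $f\le\min v$, Lemma 4 gives

$$
\min_{P\in\mathcal P^\rho_h(s,a)}\mathbb E_Pv=f+\sum_i\phi_i(s,a)\,\mathsf T^\rho_{\mu_{h,i}}(v-f)+\rho(\min v-f). \tag{3}
$$

With $n$ as in (1), set

$$
(A,B)=\begin{cases}\big(\frac2{n+1},\frac2{n(n+1)}\big),&\rho\le1/3,\\[2pt] \big(\frac1{m+1},0\big),&\rho>1/3,\end{cases}
\qquad c_t=(A-Bt)_+\quad(0\le t\le m).
$$

Direct substitution shows that

$$
c_0\ge\dots\ge c_m\ge0,\qquad\sum_{t=0}^mc_t=1,\qquad A(1-\rho)-Bm\rho=1-\Psi_m(\rho). \tag{4}
$$

Let $\lambda\in\mathbb R_+^J$ and $\mathcal C\subset\mathbb R_+^J$. A point $x\in\mathcal C$ is **$\lambda$-balanced** if

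$$
\sum_{j\in T}\lambda_jx_j\ge c_{|J\setminus T|}\sum_{j\in T}\lambda_jy_j\qquad\text{for all }y\in\mathcal C\text{ and }\emptyset\ne T\subseteq J. \tag{5}
$$

**Lemma 1 (Existence).** *Every nonempty compact convex set $\mathcal C\subset\mathbb R_+^J$ contains a $\lambda$-balanced point.*

**Lemma 2 (Comparison).** *For each state $s$, let $x(s)$ be $\lambda$-balanced in a set $\mathcal C(s)$, and let $y(s)\in\mathcal C(s)$. If $\rho'\ge\Psi_m(\rho)$, then every $\mu\in\Delta(\mathcal S)$ satisfies*

$$
\sum_j\lambda_j\mathsf T_\mu^\rho(x_j)\ge\sum_j\lambda_j\mathsf T_\mu^{\rho'}(y_j).
$$

The selection $y$ may be tailored to $\mu$. The selection $x$ is computed without knowing $\mu$, and it works for all factors at once.

### 3.2 Empirical robust Bellman operator

For a floor $f\in\mathbb R_+^J$ and a surplus map $x:\mathcal S\to\mathbb R_+^J$, define

$$
[\mathbb B_h(f,x)]_j(s,a)=g_{j,h}(s,a)+f_j+\sum_i\phi_i(s,a)\,\mathsf T^\rho_{\mu_{h,i}}(x_j).
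$$

To estimate this operator, take disjoint blocks $\mathcal D_1,\dots,\mathcal D_H$ of $K_1=\lfloor K/H\rfloor$ trajectories each. Put

$$
G=(m+1)HK,\qquad\xi=\log(4dG/\delta),\qquad\gamma_0=H(\sqrt d+\sqrt{m+2})\sqrt\xi.
$$

We use the grids $\mathcal G=\{0,1/K,\dots,H\}$ and $\mathcal L=\{0,1/G,\dots,1\}^J$. Writing $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$, let

$$
\Lambda_h=\xi I+\sum_{\tau\in\mathcal D_h}\phi_h^\tau(\phi_h^\tau)^\top,\qquad\Gamma_h(s,a)=\gamma_0\sum_i\phi_i(s,a)\|e_i\|_{\Lambda_h^{-1}},
$$

$$
\widehat w_{j,i}=\max_{\alpha\in\mathcal G}\Big\{e_i^\top\Lambda_h^{-1}\sum_{\tau\in\mathcal D_h}\phi_h^\tau\big(g_{j,h}^\tau+\min\{x_j(s_{h+1}^\tau),\alpha\}\big)-\rho\alpha\Big\}. \tag{6}
$$

The estimate $[\widehat{\mathbb B}_h(f,x)]_j(s,a)$ is $f_j+\langle\phi(s,a),\widehat w_j\rangle-\Gamma_h(s,a)$, clipped to $[0,H-h+1]$.

### 3.3 The algorithm

**Algorithm 1: `BAL-VI`.** The inputs are the data, $\phi,\zeta,\rho,b,\delta$, and a tolerance $\epsilon\ge0$.

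1. Set $\widehat{\mathcal V}_{H+1}(s)=\operatorname{dconv}\{0\}$ for all $s$.
2. For $h=H,\dots,1$:
   - Let $\mathcal Z_h$ consist of the pairs $z=(\lambda,f)\in\mathcal L\times\mathcal G^J$ with $f\in\widehat{\mathcal V}_{h+1}(s)$ for every $s$.
   - For each $z\in\mathcal Z_h$, use a fixed rule to choose a $\lambda$-balanced point $x_h^z(s)$ of $\mathcal C^f(s)=\{x\ge0:f+x\in\widehat{\mathcal V}_{h+1}(s)\}$.
   - Set $\widehat Q_h^z=\widehat{\mathbb B}_h(f,x_h^z)$.
   - Set $\widehat{\mathcal V}_h(s)=\operatorname{dconv}\{\widehat Q_h^z(s,a):a\in\mathcal A,\ z\in\mathcal Z_h\}$.
3. Let $\widehat{\mathcal V}=\{\sum_s\zeta(s)v(s):v(s)\in\widehat{\mathcal V}_1(s)\}$. Maximize $v_0$ over $v\in\widehat{\mathcal V}$ subject to $v_j\ge b_j-\epsilon$ for $j\in[m]$. Return the policy $\widehat\pi_v$ described next, or abstain if there is no such $v$.

**Execution.** The policy $\widehat\pi_v$ starts with the promise $v(s_1)$. At step $h$ it holds a promise in $\widehat{\mathcal V}_h(s_h)$. It draws $(a,z)$ from a distribution under which the mean of $\widehat Q_h^z(s_h,a)$ dominates that promise, and it plays $a$. For $z=(\lambda,f)$, its next promise is $f+x_h^z(s_{h+1})$.

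**Design rationale.** Exact value-set iteration optimizes over all maps from next states to promises. This class grows with $|\mathcal S|$. Lemma 2 replaces it by a family with only $2m+2$ parameters, at the price of a larger benchmark radius. That price is paid separately in each backup, so it does not compound over the horizon. Every objective is estimated pessimistically, which makes each promise a certificate.

For fixed $m$, the algorithm solves a number of linear programs that is polynomial in $|\mathcal S|,|\mathcal A|,H,K$, each of polynomial size. Checking the floors requires a pass over $\mathcal S$. If a fail state exists, only $f=0$ is needed and this pass can be omitted.

## 4 Theoretical Guarantees

### 4.1 Main results

**Theorem 1 (Exact threshold).** *Let $m\ge1$, $\rho\in(0,1)$ and $\rho'\in[\rho,1]$. Under Assumptions 1 and 2, the pair $(\rho,\rho')$ is learnable if and only if $\rho'\ge\Psi_m(\rho)$.*

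Sufficiency follows from Theorem 2 through Corollary 2. Necessity follows from Theorem 3.

**Theorem 2 (Upper bound).** *Suppose Assumptions 1 and 2 hold, $\delta\in(0,1)$ and $\rho'\ge\Psi_m(\rho)$. Define*

$$
\operatorname{Err}(\pi)=2\max_{P\in\mathcal P^{\rho'}}\sum_{h=1}^H\mathbb E_{\pi,P}\Gamma_h(s_h,a_h)+\frac{3H}K.
$$

*With probability at least $1-\delta/2$, both of the following hold.*

*(a) For every $v\in\widehat{\mathcal V}$ and $j\in J$, we have $V_j^{\widehat\pi_v,\rho}\ge v_j$.*

*(b) For every policy $\pi$, the vector $\big(V_j^{\pi,\rho'}-\operatorname{Err}(\pi)\big)_{j\in J}$ belongs to $\widehat{\mathcal V}$.*

*On this event, `BAL-VI` achieves (2) whenever $\operatorname{Err}(\pi^\star)\le\epsilon$.*

Part (a) needs no coverage: any returned policy violates the constraints by at most $\epsilon$. With $\epsilon=0$, it is exactly feasible. Its reward is then at least $V_0^{\pi,\rho'}-\operatorname{Err}(\pi)$ for every $\pi$ whose constraint margins at radius $\rho'$ are at least $\operatorname{Err}(\pi)$.

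**Theorem 3 (Lower bound).** *Let $\rho\le\rho'<\Psi_m(\rho)$, and put*

$$
\Delta=\Psi_m(\rho)-\rho',\qquad L=\lceil8m\rho/\Delta\rceil,\qquad\epsilon_0=\frac{\Delta L^{-L}}{m+1}.
$$

*For every integer $N\ge12/\Delta^2$, there is a family of instances satisfying Assumptions 1 and 2, feasible at radius $\rho'$, with*

$$
H=2,\qquad d=|\mathcal A|=(m+1)L+3,\qquad|\mathcal S|\le C_{m,L}N,\qquad\kappa=\frac1{24d}.
$$

*The instances share their features, payoffs and thresholds, and they have a fail state. Every learner with $K\le\rho N$ fails (2) at accuracy $\epsilon_0$ with probability at least $0.9$ on some instance.*

The proof uses a deterministic Markov benchmark and evaluates the learner only on fixed Markov kernels. The threshold is therefore the same with Markov benchmarks and Markov kernels, as in [4].

For example, take $m=1$, $\rho\le1/3$ and $\rho'=c\rho$. Learning is possible at $c=2$. For each $c\in[1,2)$, the lower bound applies with both $d$ and $\epsilon_0/\rho$ depending only on $c$.

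### 4.2 The case of partial feature coverage

We use the clipped concentrability condition of [4, 8], imposed at the benchmark's radius.

**Assumption 3.** *There is $C^\star_{\rm rob}\ge1$ such that, for all $h$, $i$ and $P\in\mathcal P^{\rho'}$,*

$$
\Sigma_h\succeq\frac d{C^\star_{\rm rob}}\min\big\{\mathbb E_{\pi^\star,P}\,\phi_i(s_h,a_h)^2,\ 1/d\big\}\,e_ie_i^\top.
$$

**Corollary 1.** *Suppose the conditions of Theorem 2 and Assumption 3 hold, and let $\epsilon\in(0,H]$. Then `BAL-VI` achieves (2) with probability at least $1-\delta$ from $\widetilde{\mathcal O}\big(C^\star_{\rm rob}\,d(d+m)H^5/\epsilon^2\big)$ trajectories.*

### 4.3 The case of full feature coverage

**Corollary 2.** *Suppose the conditions of Theorem 2 hold with full coverage $\kappa$, and let $\epsilon\in(0,H]$. Then `BAL-VI` achieves (2) with probability at least $1-\delta$ from $\widetilde{\mathcal O}\big((d+m)H^5/(\kappa\epsilon^2)\big)$ trajectories.*

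In both corollaries, the hidden logarithms involve neither $|\mathcal S|$ nor $|\mathcal A|$.

### 4.4 Extensions

Other uncertainty sets are proposed as a direction in [4]. For two standard choices, enlarging the benchmark's radius never suffices.

**Proposition 1.** *Let $m\ge1$. Replace the TV balls in Assumption 2 by the balls $\{\nu:D(\nu\|\mu_{h,i})\le\varrho\}$, where $D$ is the KL or $\chi^2$ divergence. Then no pair of radii $0<\varrho\le\varrho'<\infty$ is learnable.*

For small radii, the memory used by `BAL-VI` is necessary, even against a Markov benchmark.

**Proposition 2.** *Let $m=1$ and $\rho\le\rho'<\sqrt{\rho/2}$, with TV balls. Then $(\rho,\rho')$ is not learnable by algorithms that output mixtures of Markov policies. This holds already for $d=H=3$ and $\kappa=1/3$.*

## 5 Conclusion

For $d$-rectangular TV uncertainty, $\Psi_m(\rho)$ is the smallest benchmark radius at which robust constrained learning is independent of the number of states. With one constraint and $\rho\le1/3$, the price is exactly a factor of two.

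Two questions remain. The hard instances have growing dimension and shrinking accuracy as $\rho'$ approaches the threshold, so we do not determine the boundary at a fixed $d$ or $\epsilon$. We also do not claim that the polynomial rates above the threshold are optimal.

## A Technical Lemmas

The two lemmas here are standard.

**Lemma 3.** *With probability at least $1-\delta/2$, we have $\Lambda_h\succeq K_1\Sigma_h/2$ for all $h$.*

*Proof.* By [17, Lemma 3.4], independent bounded symmetric random matrices satisfy

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_kX_k\Big)\le\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{X_k}\Big).
$$

Let $c=1-1/e$. Since $0\preceq\phi\phi^\top\preceq I$, we have $\log\mathbb Ee^{-\phi\phi^\top}\preceq\mathbb Ee^{-\phi\phi^\top}-I\preceq-c\Sigma_h$. Apply the cited inequality to the matrices $-\phi_h^\tau(\phi_h^\tau)^\top$ and the constant matrix $cK_1\Sigma_h$. Its right side is at most $d$.

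By Markov's inequality, the largest eigenvalue of the sum exceeds $\xi$ with probability at most $de^{-\xi}\le\delta/(2H)$. Otherwise $\Lambda_h\succeq cK_1\Sigma_h$. A union bound over $h$ finishes the proof. ∎

**Lemma 4.** *Identity (3) holds for every radius in $[0,1]$. For $v:\mathcal S\to[0,H]$ and $\rho\in(0,1)$,*

$$
\mathsf T_\mu^\rho(v)=\max_{\alpha\in[0,H]}\big\{\mathbb E_\mu\min\{v,\alpha\}-\rho\alpha\big\}.
$$

*Proof.* If $\nu$ is in the TV ball around $\mu$, then $\min\{\nu,\mu\}=\chi\mu$ for a feasible $\chi$. Conversely, adding the missing mass of any feasible $\chi\mu$ at a minimizer of $v$ gives a point of the ball. Thus $\min_\nu\mathbb E_\nu v=\min v+\mathsf T^\rho_\mu(v-\min v)$.

In the definition of $\mathsf T$ we may require $\mathbb E_\mu\chi=1-\rho$. Adding a constant $c\ge0$ to its argument therefore adds $(1-\rho)c$ to its value. Summing over factors proves (3).

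For the dual formula, $\chi v\ge\min\{v,\alpha\}-(1-\chi)\alpha$ gives one inequality. Equality holds when $\alpha$ is a $(1-\rho)$-quantile of $v$, and $\chi$ equals $1$ on $\{v<\alpha\}$, equals $0$ on $\{v>\alpha\}$, and has mean $1-\rho$. ∎

## B Analysis for BAL-VI: Algorithm 1

### B.1 Proof of Lemma 1

Replace $\mathcal C$ by its image under $x\mapsto(\lambda_jx_j)_j$. It then suffices to treat $\lambda=(1,\dots,1)$. Put $M_T=\max_{y\in\mathcal C}\sum_{j\in T}y_j$. By the minimax theorem, it is enough to show that every distribution $w$ on nonempty subsets of $J$ satisfies

$$
R:=\max_{x\in\mathcal C}\sum_jp_jx_j\ \ge\ \sum_Tw_T\,c_{|J\setminus T|}M_T,\qquad\text{where }p_j=\sum_{T\ni j}w_T.
$$

Relabel the coordinates so that $p_0\le\dots\le p_m$. Suppose that $w_T>0$ and $j=\min T$. Every $k\in T$ has $p_k\ge p_j>0$, so $M_T\le R/p_j$. Also $|J\setminus T|\ge j$, so $c_{|J\setminus T|}\le c_j$. Hence

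$$
\sum_Tw_T\,c_{|J\setminus T|}M_T\le R\sum_{j:\,p_j>0}\frac{c_j}{p_j}\sum_{T:\,\min T=j}w_T\le R\sum_jc_j=R.\qquad∎
$$

### B.2 Proof of Lemma 2

Let $\chi_j$ attain $\mathsf T^\rho_\mu(x_j)$. Draw $s\sim\mu$, and form a random set $T$ by including each $j$ independently with probability $\chi_j(s)$. Let $Z_j=c_{|J\setminus T|}$ if $j\in T$, and $Z_j=0$ otherwise. By (5),

$$
\sum_j\lambda_j\mathsf T_\mu^\rho(x_j)=\mathbb E\sum_{j\in T}\lambda_jx_j(s)\ge\sum_j\lambda_j\mathbb E[Z_j\,y_j(s)].
$$

We have $Z_j\in[0,1]$ and

$$
Z_j\ge A\,\mathbf 1\{j\in T\}-B\sum_{k\ne j}\mathbf 1\{k\notin T\}.
$$

Each index is missing from $T$ with probability at most $\rho$. By (4), $\mathbb EZ_j\ge A(1-\rho)-Bm\rho\ge1-\rho'$. The function $s\mapsto\mathbb E[Z_j\mid s]$ is therefore feasible in the definition of $\mathsf T_\mu^{\rho'}$. This gives $\mathbb E[Z_jy_j(s)]\ge\mathsf T_\mu^{\rho'}(y_j)$. ∎

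### B.3 Proof of Theorem 2

All vectors $\widehat Q_h^z(s,a)$ lie in $[0,H-h+1]^J$. So each $\widehat{\mathcal V}_h(s)$ is convex and downward closed, contains $0$, and contains the positive part of each of its points. In particular, $\mathcal Z_h$ is nonempty, and each $\mathcal C^f(s)$ is a nonempty polytope. Write $Q_h^z=\mathbb B_h(f,x_h^z)$. Its values also lie in $[0,H-h+1]^J$.

**Step 1: estimation.** We show that, with probability at least $1-\delta/2$,

$$
Q^z_{j,h}-2\Gamma_h-1/K\le\widehat Q^z_{j,h}\le Q^z_{j,h}\qquad\text{for all }h,z,j,s,a. \tag{7}
$$

Fix $h$. Condition on the later blocks and on the step-$h$ state-action pairs of $\mathcal D_h$. This fixes $\Lambda_h$, $\mathcal Z_h$ and all maps $x_h^z$. The next states in $\mathcal D_h$ remain independent, with their nominal laws.

Fix $(z,j,\alpha)$. The regression target in (6) has mean $\langle\phi_h^\tau,w\rangle$, where

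$$
w_i=(\theta_{j,h})_i+\mathbb E_{\mu_{h,i}}\min\{x^z_{j,h},\alpha\},\qquad\|w\|_2\le H\sqrt d.
$$

The regression error in coordinate $i$ is

$$
\sum_\tau(e_i^\top\Lambda_h^{-1}\phi_h^\tau)\,\varepsilon_\tau-\xi\,e_i^\top\Lambda_h^{-1}w,
$$

where the $\varepsilon_\tau$ are independent and centered, with ranges of length at most $H$.

The second term is at most $H\sqrt{d\xi}\,\|e_i\|_{\Lambda_h^{-1}}$ in absolute value. The squared coefficients of the first term sum to at most $\|e_i\|_{\Lambda_h^{-1}}^2$. By Hoeffding's inequality, its absolute value exceeds $H\sqrt{(m+2)\xi}\,\|e_i\|_{\Lambda_h^{-1}}$ with probability at most $2e^{-(2m+4)\xi}$.

There are at most $d(2G)^{2m+4}$ tuples $(h,i,j,\alpha,z)$, so the total failure probability is at most $\delta/2$. Outside this event, every regression error is at most $\gamma_0\|e_i\|_{\Lambda_h^{-1}}$.

The dual objective in Lemma 4 is $1$-Lipschitz in $\alpha$, so restricting it to $\mathcal G$ loses at most $1/K$. Summing with weights $\phi_i$ and subtracting $\Gamma_h$ gives (7), and clipping preserves both inequalities. Assume (7) from now on.

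**Step 2: promises are kept.** We show by backward induction that the expected remaining payoff dominates the current promise, for every strategy in $\mathcal P^\rho$. This is clear at step $H+1$.

Suppose the policy draws $(a,z)$ at $(h,s)$, and nature chooses $P\in\mathcal P_h^\rho(s,a)$. By the induction hypothesis, (3) and (7), the expected remaining payoff for objective $j$ is at least

$$
g_{j,h}(s,a)+\mathbb E_P[f_j+x^z_{j,h}]\ge Q^z_{j,h}(s,a)\ge\widehat Q^z_{j,h}(s,a).
$$

Averaging over $(a,z)$ completes the induction. Averaging over $s_1$ proves (a).

**Step 3: every benchmark is represented.** Fix a policy $\pi$. For a history $\eta$ ending in state $s$ at step $h$, define $Y_{H+1}=0$ and

$$
\widetilde Y_{j,h}(\eta,a)=g_{j,h}(s,a)-2\Gamma_h(s,a)-\frac3K+\min_{P\in\mathcal P_h^{\rho'}(s,a)}\mathbb E_{s'\sim P}Y_{j,h+1}(\eta,a,s'),
$$

$$
Y_h(\eta)=\Big(\sum_a\pi_h(a\mid\eta)\widetilde Y_h(\eta,a)\Big)_+.
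$$

We claim that $Y_h(\eta)\in\widehat{\mathcal V}_h(s)$. This holds at $H+1$. Assume it at $h+1$. By convexity and closure under positive parts, it suffices to show that $\widetilde Y_h(\eta,a)\in\widehat{\mathcal V}_h(s)$ for each $a$. We omit the arguments $(s,a)$.

Put $y(s')=Y_{h+1}(\eta,a,s')$. Let $f_j$ be $\min_{s'}y_j(s')$, rounded down to $\mathcal G$. Downward closure gives $f\in\widehat{\mathcal V}_{h+1}(s')$ for all $s'$. Moreover, $y(s')-f\in\mathcal C^f(s')$. Define

$$
R_j=g_{j,h}+f_j+\sum_i\phi_i\mathsf T^{\rho'}_{\mu_{h,i}}(y_j-f_j)\in[0,H].
$$

By (3), $\widetilde Y_{j,h}\le R_j-2\Gamma_h-2/K$.

Take any $p\in\Delta(J)$. Round it down to $\lambda\in\mathcal L$, and let $z=(\lambda,f)$. Applying Lemma 2 to each factor gives $\langle\lambda,Q_h^z-R\rangle\ge0$. Since $\|p-\lambda\|_1\le1/(HK)$, it follows that $\langle p,Q_h^z-R\rangle\ge-1/K$. By (7),

$$
\langle p,\widehat Q_h^z\rangle\ge\langle p,R\rangle-2\Gamma_h-2/K\ge\langle p,\widetilde Y_h\rangle.
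$$

Such a $z$ exists for every $p$. By the minimax theorem, some convex combination of the vectors $\widehat Q_h^z$ dominates $\widetilde Y_h$. This proves the claim.

If a fail state exists, backward induction shows that $Y_h=0$ on histories ending there. In that case the argument uses only $f=0$.

**Step 4: conclusion.** Without the positive parts, the recursion computes the robust value of $\pi$ at radius $\rho'$ for the payoffs $g_{j,h}-2\Gamma_h-3/K$. Positive parts can only increase the result. Hence

$$
\mathbb E_\zeta Y_{j,1}\ge V_j^{\pi,\rho'}-\operatorname{Err}(\pi).
$$

Since $\mathbb E_\zeta Y_1\in\widehat{\mathcal V}$ and this set is downward closed, (b) follows.

If $\operatorname{Err}(\pi^\star)\le\epsilon$, the vector in (b) for $\pi^\star$ is feasible in the last step of Algorithm 1. Part (a) then gives (2). ∎

### B.4 Proof of Corollaries 1 and 2

Work on the events of Theorem 2 and Lemma 3.

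Under full coverage, $\|e_i\|_{\Lambda_h^{-1}}^2\le2/(\kappa K_1)$. Therefore

$$
\operatorname{Err}(\pi^\star)\le2H\gamma_0\sqrt{2/(\kappa K_1)}+3H/K,
$$

which proves Corollary 2.

For partial coverage, note that $\Lambda_h\succeq\beta e_ie_i^\top$ with $\beta>0$ implies $\|e_i\|^2_{\Lambda_h^{-1}}\le1/\beta$. This follows by testing against $\Lambda_h^{-1}e_i$.

Fix $h$ and $P$, and put $p_i=\mathbb E_{\pi^\star,P}\phi_i(s_h,a_h)$. Then $\sum_ip_i=1$ and $\mathbb E\phi_i^2\ge p_i^2$. Assumption 3 gives

$$
\sum_ip_i\|e_i\|_{\Lambda_h^{-1}}\le\sqrt{\frac{2C^\star_{\rm rob}}{K_1}}\sum_i\max\{d^{-1/2},p_i\}\le2\sqrt{\frac{2dC^\star_{\rm rob}}{K_1}}.
$$

Thus $\operatorname{Err}(\pi^\star)\le4H\gamma_0\sqrt{2dC^\star_{\rm rob}/K_1}+3H/K$, which proves Corollary 1. ∎

## C Analysis of the Lower Bounds

### C.1 Proof of Theorem 3

Each factor will favor one objective at one payoff scale. Its next states also offer other objectives at nearby scales. Offers at smaller scales pay little, and offers at larger scales are rare enough for nature to delete. To do well, the learner must therefore identify the factor that produced the state.

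Write $\Psi=\Psi_m(\rho)$. Let $\ell$ be the random variable on $\{n,n+1\}$ with mean $\bar\ell$. From (1),

$$
(1-\rho)\,\mathbb E\frac1\ell=1-\Psi,\qquad
0<\Psi-\rho=(1-\rho)\,\mathbb E\frac{\ell-1}\ell\le(1-\rho)\,\mathbb E\frac{\ell-1}2\le m\rho. \tag{8}
$$

In particular, $\Delta\le m\rho$ and $L\ge8$.

**Step 1: the instances.** The factors are the pairs $(j,k)\in J\times[L]$ and three symbols $\mathsf{go},\mathsf{back},\bot$. The actions have the same names.

At step 1, factor $\mathsf{go}$ pays $1$ to every objective. At step 2, factor $(j,k)$ pays $L^{-k}$ to objective $j$. All other coordinates of the vectors $\theta_{j,h}$ are zero.

A *list* of length $l\in\{n,n+1\}$ is a sequence

$$
t=\big((j_1,k+1),\dots,(j_l,k+l)\big),\qquad1-l\le k\le L-1,
$$

with distinct $j_1,\dots,j_l\in J$. An entry is *valid* if its second coordinate is in $[L]$. The states are:

- the initial state $s_0$;
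- a state $s_\bot$, which offers nothing;
- for each pair $(j,k)$, a private state that offers only $(j,k)$;
- for each list $t$ of length $l$ and each $u\in[N]$, a *group* of $l$ states $(t,u,o)$ with $o\in\mathbb Z_l$, each offering the valid entries of $t$.

At a state other than $s_0$, action $i$ has feature $e_i$ if it is offered, and $e_\bot$ otherwise. At $s_0$, each action $i\ne\mathsf{go}$ has feature $e_i$, and action $\mathsf{go}$ has feature

$$
\bar\phi=\tfrac12e_{\mathsf{go}}+\omega\sum_{j,k}L^ke_{(j,k)},\qquad\omega=\Big(2(m+1)\sum_{k=1}^LL^k\Big)^{-1}.
$$

At step 2, all factors lead to $s_\bot$. At step 1, $\mathsf{back}$ leads to $s_0$, while $\mathsf{go}$ and $\bot$ lead to $s_\bot$. Thus $s_\bot$ is a fail state.

The instances are indexed by hidden shifts $\sigma_{t,u}\in\mathbb Z_l$, one per group. At step 1, factor $(j,k)$ leads to its private state with probability $\rho$. Otherwise it draws a length $\ell$, a uniform list $t$ of that length containing $(j,k)$, and a uniform $u\in[N]$. If $(j,k)$ has position $q$ in $t$, the next state is $(t,u,q+\sigma_{t,u})$.

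Given the length, the position $q$ is uniform. The other objectives in the list are drawn uniformly without replacement.

**Step 2: coverage and the benchmark.** At $s_0$, the behavior policy plays $\mathsf{back}$ with probability $1/2$ and a uniform action otherwise. Elsewhere it plays $\bot$.

For $x\in\mathbb R^d$, the coordinate $x_{\mathsf{go}}$ equals $2\langle\bar\phi,x\rangle$ minus a convex combination of other coordinates. By Cauchy–Schwarz,

$$
\|x\|_2^2\le6\Big(\langle\bar\phi,x\rangle^2+\sum_{i\ne\mathsf{go}}x_i^2\Big).
$$

Hence $\Sigma_1\succeq I/(12d)$ and $\Sigma_2\succeq\Sigma_1/2$.

Each private or group state is produced by at most one factor. Consider the deterministic Markov policy that first plays $\mathsf{go}$ and then plays the factor that produced its state. At radius $\rho'$, each factor retains mass at least $1-\rho'$ on its nominal support. Every objective therefore has robust value at least

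$$
v^\star=\tfrac12+\omega L(1-\rho').
$$

Set every threshold $b_j$ equal to $v^\star$. Goal (2) then requires $V_j^{\widehat\pi,\rho}\ge v^\star-\epsilon$ for all $j\in J$.

**Step 3: one kernel per objective.** Define $P^{(j')}$ by moving the following step-1 mass to $s_\bot$:

- in each factor $(j',k)$, the mass of the private state;
- in each factor $(j,k)$ with $j\ne j'$, the mass of all lists in which $j'$ precedes $j$.

The first mass is $\rho$. The second is $(1-\rho)\mathbb E[\ell-1]/(2m)$, which is at most $\rho$ by (8). So $P^{(j')}\in\mathcal P^\rho$.

**Step 4: the learner's total value.** Evaluate each objective $j$ under $P^{(j)}$, and sum over $j$. Suppose the first action is $\mathsf{go}$. Let $\widehat\pi(i\mid s)$ be the law of the second action after the history $(s_0,\mathsf{go},s)$.

Each valid entry of a list $t$ of length $l$ draws that list with the same probability

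$$
\beta_t=(1-\rho)\Pr(\ell=l)\,\frac{(m+1-l)!}{l\,m!}.
$$

Counting only what objective $j$ earns through its own factors $(j,k)$, the step-2 payoffs sum to $\omega X$, where

$$
X=\sum_{t,u}X_{t,u},\qquad X_{t,u}=\frac{\beta_t}N\sum_{q:\ t_q\text{ valid}}\widehat\pi\big(t_q\mid(t,u,q+\sigma_{t,u})\big).
$$

An objective $j'\ne j$ earns through factor $(j,k)$ only on lists in which it follows $j$. The action played there pays at most one objective, and pays it at most $L^{-k-1}$. By (8), the probability that $j$ has a follower is at most $m\rho$. So these payoffs contribute at most $\omega m\rho/L$ per factor. The sum of the $m+1$ values is therefore at most

$$
\frac{m+1}2+\omega\big(X+(m+1)m\rho\big). \tag{9}
$$

There are $(L+l-1)(m+1)!/(m+1-l)!$ lists of length $l$. Write $|t|$ for the length of $t$. Using (8),

$$
\sum_t\beta_t=(m+1)(1-\rho)\,\mathbb E\frac{L+\ell-1}\ell\le(m+1)\big(L(1-\Psi)+m\rho\big). \tag{10}
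$$

The same count and $|t|\beta_t\le1$ give

$$
\sum_t(|t|\beta_t)^2\le\sum_t|t|\beta_t\le(m+1)(L+m)\le(m+1)^2L. \tag{11}
$$

**Step 5: unvisited groups.** Draw the shifts independently and uniformly. Condition on the data and on the learner's randomness, which fixes $\widehat\pi$. The data visit at most $K$ groups, and their likelihood depends only on the shifts of those groups. The other shifts remain independent and uniform.

For an unvisited group,

$$
\mathbb EX_{t,u}=\frac{\beta_t}{N|t|}\sum_o\sum_{q:\ t_q\text{ valid}}\widehat\pi\big(t_q\mid(t,u,o)\big)\le\frac{\beta_t}N.
$$

The visited groups contribute at most $K/N\le\rho$ in total. Combining this with (10) and $m\rho\le L\Delta/8$ gives

$$
\mathbb EX+(m+1)m\rho\le(m+1)L\big(1-\Psi+3\Delta/8\big).
$$

Each $X_{t,u}$ lies in $[0,|t|\beta_t/N]$. By Hoeffding's inequality and (11), $X$ exceeds its mean by more than $(m+1)L\Delta/8$ with probability at most $\exp(-NL\Delta^2/32)\le e^{-3}$. Hence, with probability at least $0.9$,

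$$
X+(m+1)m\rho\le(m+1)L\big(1-\rho'-\Delta/2\big). \tag{12}
$$

By (9), the average of the $m+1$ values is then at most $v^\star-\omega L\Delta/2$. This bound is at least $1/2$. Any first action other than $\mathsf{go}$ gives each objective at most $1/L$. The bound therefore holds for every distribution of the first action.

Finally, $\omega>L^{-L}/(4(m+1))$ and $L\ge8$, so $\omega L\Delta/2>\epsilon_0$. Some objective thus has robust value below $v^\star-\epsilon_0$. This happens with probability at least $0.9$ for random shifts, and hence for some fixed choice of shifts. ∎

Letting $N\to\infty$ keeps $d,H,\kappa,\epsilon_0$ fixed. This proves the necessity part of Theorem 1.

### C.2 Proof of Proposition 1

Choose $\rho=\varrho/(1+\varrho)$, and use the nominal instances of Appendix C.1 with $\rho'=\rho$. By (8), $\Delta>0$.

A law at finite KL or $\chi^2$ divergence from $\mu$ is supported within the support of $\mu$. The policy in Step 2 therefore earns $\frac12+\omega L$ on every objective at every finite radius. Use this number as each threshold.

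In Step 3, delete the same mass, but renormalize what remains instead of moving mass to $s_\bot$. The new densities are at most $1/(1-\rho)$. Hence $\mathrm{KL}\le\chi^2\le\rho/(1-\rho)=\varrho$.

Renormalization multiplies the step-2 payoffs by at most $1/(1-\rho)$. On the event (12), the learner's average value is at most

$$
\frac12+\omega L\,\frac{1-\rho-\Delta/2}{1-\rho}<\frac12+\omega L-\epsilon_0.
$$

Letting $N\to\infty$ proves the claim. ∎

### C.3 Proof of Proposition 2

Use three factors $0,1,2$. The initial state offers the features $e_0,e_1,e_2$. For each $i$, a state $y_i$ offers only $e_i$. The states $(u,o)\in[N]\times\mathbb Z_2$ offer $e_0$ and $e_1$. Let $\sigma_u\in\mathbb Z_2$ be independent uniform hidden shifts.

- At step 1, there are no payoffs, and factor $i$ leads to $y_i$.
- At step 2, the factors pay $(0,1)$, $(1,0)$ and $(1,1)$, respectively. Factor $i\in\{0,1\}$ leads to $(u,i+\sigma_u)$ with $u$ uniform. Factor $2$ leads to $y_2$.
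- At step 3, the factors pay $(1,0)$, $(0,1)$ and $(0,0)$, respectively, and all lead to $y_2$.

Choosing uniformly among the offered features gives $\Sigma_h=I/3$ for all $h$.

The benchmark plays $e_2$ first, and plays $e_i$ at $(u,i+\sigma_u)$. At step 2, both of its robust values are at least $1$ at $y_2$, and at least $1-\rho'$ at every state. Both initial values are thus at least $1-\rho'^2$. Set $b_1=1-\rho'^2$.

For objective $j$, let nature replace each step-1 factor $\mu$ by $(1-\rho)\mu+\rho\delta_{y_j}$ and leave the later steps unchanged. For a Markov policy, put

$$
p_j=\frac1N\sum_u\pi_3\big(e_j\mid(u,j+\sigma_u)\big).
$$

The two nominal continuation values sum to $2$ at every $y_i$, and objective $j$ has value $p_j$ at $y_j$. The two robust values therefore sum to at most

$$
2(1-\rho)+\rho(p_0+p_1).
$$

The kernels are fixed, so the same bound holds for mixtures, with $\pi_3$ averaged over the mixture.

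Condition on the data and on the learner's randomness. Each unvisited $u$ contributes to $p_0+p_1$ an independent term in $[0,2/N]$ with mean $1/N$. The visited ones contribute at most $2K/N$ in total. For fixed $K$, it follows that $p_0+p_1\to1$ in probability as $N\to\infty$.

With probability tending to one, some objective therefore has value at most $1-\rho/2+o(1)$. Goal (2) fails for every $\epsilon<\rho/2-\rho'^2$. ∎
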